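# The Price of Length Scaling in Average-Reward Planning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-reward inter-option algorithms of Wan, Naik, and Sutton divide each update by the expected length of the option. We show that this scaling can cancel the planning benefit of options, and we bound how much of the benefit can be recovered. First, every local update rule in their nonexpansive convergence framework must scale by length. On a simple corridor, no such rule gains more than a factor of eight from any set of options shorter than a sixth of the planning horizon. Second, acceleration does not remove the cost. For every $a<1$, there are control problems with option lengths in $[1,\kappa]$ on which any combination of step sizes, momentum, and extrapolation leaves the greedy policy suboptimal by a constant for $\kappa^a$ sweeps. The original algorithm needs $O(\kappa)$ sweeps on these problems, and a planner that does not scale needs $O(\log\kappa)$. For prediction we find the optimal exponent of $\kappa$ exactly. It is $\pi/(2\pi-2\arcsin\sigma)$, where $\sigma$ bounds the correlation between successive state-option pairs.

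## 1 Introduction

A reinforcement learning agent with a model of its options can look many time steps ahead in one update. In the discounted formulation, this lets value iteration cross a whole room of a gridworld in a single sweep (Sutton, Precup, & Singh 1999), and long options can provably reduce the number of sweeps (Mann & Mannor 2014). We ask how much of this benefit remains in the average-reward formulation.

Wan, Naik, and Sutton (2021) developed learning and planning algorithms for options in that formulation. Their main algorithmic idea, which builds on Schweitzer (1971), is to divide each temporal-difference (TD) error by the option's expected length. Their main theoretical tool is a family of nonexpansive algorithms called General RVI Q. Later work repaired and extended the convergence analysis (Wan, Yu, & Sutton 2024, Yu, Wan, & Sutton 2025). Saha et al. (2026) obtained finite-time upper bounds for a multi-step variant, in terms of a contraction factor. All of these inter-option analyses keep the scaling.

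It is evident that the scaling can slow plain iteration, because it adds self-loops to long options. It is less clear whether a different nonexpansive rule, better options, or an accelerated method would avoid the slowdown. We show that in the worst case none of them does. We first characterize the local rules in General RVI Q, and then prove a lower bound that holds for all of them and for all option sets of bounded length.

Our main result concerns accelerated methods. The closest earlier lower bounds are those of Goyal and Grand-Clément (2022) for discounted problems and Lee and Ryu (2025) for average-reward problems, and we adopt their *span condition*. They bound value errors or Bellman errors, using chains along which information must cross many transitions. Our problems forget their past after a constant expected number of option transitions, so the difficulty comes from the scaling. We also bound the reward rate of the resulting policy.

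The link between acceleration and complex polynomial approximation is classical (see Driscoll, Toh, & Trefethen 1998), and Akian et al. (2022) studied accelerated value iteration for complex spectra. Our contribution is to construct option models in which a good greedy policy forces a polynomial to be small on most of a sector. For prediction, we match the resulting exponent using a theorem of Beckermann (2005).

Finally, we show that our hard control problems are easy without scaling. For this we use bisection on the reward rate, an old idea (Lawler 1976; see Uribe Muriel et al. 2015 for a related learning method).

## 2 Problem Setting

We consider a finite semi-Markov decision process (SMDP) with states $\mathcal S$ and options $\mathcal O$. The model of a pair $i=(s,o)$ is $m_i=(r_i,l_i,p_i)$. Here $r_i$ is the expected cumulative reward, $l_i\ge1$ is the expected length, and $p_i$ is the distribution of the terminal state. An SMDP is *unichain* if each stationary policy has one recurrent class. In that case $r(\mu)$ denotes the reward rate of a policy $\mu$, and $r_*$ the optimal rate.

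Write $p_iV\doteq\sum_{s'}p_i(s')V(s')$ and $V_Q(s)\doteq\max_oQ(s,o)$. Let $e$ be the all-one vector and $\mathrm{sp}(x)\doteq\max x-\min x$. The *length-scaled residual* is
$$B(Q)(i)\doteq\frac{r_i+p_iV_Q-Q(i)}{l_i}.$$
A vector $Q$ solves the optimality equation exactly when $B(Q)$ is constant. A *sweep* applies the model once at every pair. With expected updates, a sweep of Wan et al.'s (2021) inter-option Differential Q-planning is
$$Q_{n+1}=Q_n+\alpha_n\big(B(Q_n)-\bar R_ne\big),\tag{1}$$
where $\bar R_n$ estimates the reward rate. Throughout, $Q_0=0$, and greedy policies break ties uniformly at random.

We call an SMDP *$\kappa$-bounded* if $l_i\le\kappa$ and $|r_i|\le l_i$ for all $i$. For $\sigma\in(0,1)$, we call it *$\sigma$-resetting* if $p_i\ge(1-\sigma)\nu$ for all $i$ and a single distribution $\nu$. A resetting SMDP is unichain.

We use one standard fact. For any vector $W$,
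$$r_i-\rho l_i+p_iW\ge W(s)\ \text{ for all } i=(s,o)\text{ used by }\mu\quad\Longrightarrow\quad r(\mu)\ge\rho,\tag{2}$$
and likewise with both inequalities reversed. To see this, average over the stationary distribution of $\mu$.

**Note:** Each $\kappa$-bounded model is realized by options with initiation sets in a finite Markov decision process (MDP) with rewards in $[-1,1]$. Let pair $i$ pay $r_i/l_i$ per step and finish with probability $1/l_i$ per step, waiting in a private state until it does.

## 3 Nonexpansive Planning Algorithms

The expected update of a General RVI Q algorithm moves $Q$ toward $G(Q)$, up to a multiple of $e$, for some operator $G$. A *local rule* builds this operator from the model as
$$G(Q)(i)=Q(i)+\Psi_i(Q,m_i).$$
The functions $\Psi_i$ are arbitrary and may depend on the whole table $Q$. We call the rule *admissible* if, for every unichain model on $\mathcal S$ and $\mathcal O$:

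1. $G$ is a max-norm nonexpansion, and $G(Q+ce)=G(Q)+ce$;
2. $G(Q)-Q$ is constant if and only if $Q$ solves the optimality equation.

The first condition is among the assumptions of General RVI Q. The second says that the algorithm solves the intended problem.

**Theorem 1 (Length scaling is forced).** *Let $|\mathcal S|\ge2$. A local rule is admissible if and only if*
$$G(Q)(i)=Q(i)+\Phi\big(B(Q)(i)\big)$$
*for a single strictly increasing, 1-Lipschitz function $\Phi:\mathbb R\to\mathbb R$.*

Algorithm (1) with $0<\alpha_n\le1$ is the case $\Phi(x)=\alpha_nx$. All proofs are in Appendix A.

To see the consequence, fix integers $D\ge1$ and $H\ge\max\{3D,6\}$, and put $\epsilon\doteq D/H$. The *corridor* is an MDP with states $0,\dots,D$ and actions `stay` and `go`:

- In state $0$, `stay` pays $0$ and remains there, while `go` pays $-1$ and moves right.
- In states $1,\dots,D-1$, both actions pay $-1$ and move right.
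- In state $D$, both actions pay $3\epsilon$. The agent then returns to $0$ with probability $1/H$ and otherwise remains.

A lap has expected reward $2D$ and expected duration $D+H$. Hence $r_*=2\epsilon/(1+\epsilon)\ge3\epsilon/2$.

**Theorem 2 (No option set of bounded length helps).** *Take any finite set of Markov options on the corridor that includes both primitive actions, with expected lengths at most $H/6$ from every state. Let $Q_{n+1}=G_n(Q_n)+c_ne$, for any admissible local rules $G_n$ and scalars $c_n$. For $1\le n\le H/6$, the greedy policy of $Q_n$, started in state $0$, stays there forever and has reward rate $0$.*

**Remark:** With primitive actions alone, (1) with $\alpha_n=1$ finds an optimal policy within $D+H\le4H/3$ sweeps (Appendix A.3). Options therefore save at most a factor of eight. Some bound on the lengths is necessary, because an option that runs a complete lap has length at most $4H/3$ and is selected after one sweep.

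## 4 Accelerated Planning Algorithms

We now drop nonexpansiveness and keep only the update direction. A *length-scaled planner* is any sequence satisfying
$$Q_{n+1}\in\mathrm{span}\{e,B(Q_0),\dots,B(Q_n)\}.\tag{3}$$
This covers (1) with arbitrary step sizes and reward-rate estimates, as well as momentum, anchoring, and Anderson acceleration. The coefficients may be chosen with full knowledge of the problem and its solution.

Define
$$\theta(\sigma)\doteq\frac{\pi}{2\pi-2\arcsin\sigma}.$$
As $\sigma$ goes from $0$ to $1$, this increases from $1/2$ to $1$. For example, $\theta(1/2)=3/5$.

**Theorem 3 (Limits of acceleration in control).** *Fix $\sigma\in(0,1)$.*

1. *For each $a\in(0,\theta(\sigma))$ there is an $\epsilon>0$ with the following property. For all sufficiently large $\kappa$, there is a $\kappa$-bounded, $\sigma$-resetting SMDP with two options and $O(\kappa^2)$ states on which the greedy policies $\mu_n$ of every length-scaled planner satisfy*
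$$r(\mu_n)\le r_*-\epsilon\qquad\text{for all }n\le\kappa^a.$$
2. *On every $\kappa$-bounded, $\sigma$-resetting SMDP, algorithm (1) with $\alpha_n=1$ satisfies $r_*-r(\mu_n)\le2\exp(-n(1-\sigma)/\kappa)$.*

The gap $\epsilon$ does not depend on $\kappa$. Because $\theta(\sigma)\to1$, no exponent below one is achievable across all resetting problems. In this sense the linear dependence of the original algorithm on $\kappa$ cannot be improved.

In prediction, we can determine the exponent for each $\sigma$. A target policy induces a transition matrix $P$ on pairs. The residual becomes $B(Q)=L^{-1}(r+PQ-Q)$, where $L=\mathrm{diag}(l_i)$.

Suppose $P$ is irreducible with stationary distribution $d$, and let $\|x\|_d^2\doteq\sum_id_i|x_i|^2$. The problem is *$\sigma$-correlated* if $\|Px\|_d\le\sigma\|x\|_d$ whenever $d^\top x=0$. With $q$ the differential value function, we measure the time-weighted error up to an offset:
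$$\mathrm{err}(Q)^2\doteq\min_c\sum_id_il_i\big(Q(i)-q(i)-c\big)^2.$$

**Theorem 4 (The exact exponent in prediction).** *Fix $\sigma\in(0,1)$, and consider $\kappa$-bounded, $\sigma$-correlated problems.*

1. *For each $a\in(0,\theta(\sigma))$ there is an $\epsilon>0$ such that, for all sufficiently large $\kappa$, some problem forces $\mathrm{err}(Q_n)\ge\epsilon\,\mathrm{err}(0)>0$ for every length-scaled planner and all $n\le\kappa^a$.*
2. *For each $b>\theta(\sigma)$ and $\epsilon\in(0,1/2)$, some length-scaled planner reaches $\mathrm{err}(Q_n)\le\epsilon\,\mathrm{err}(0)$ on every problem in $O_{\sigma,b}(\kappa^b\log(1/\epsilon))$ sweeps. Its coefficients depend only on $\sigma,b,\kappa,\epsilon$.*

## 5 Planning without Length Scaling

The control problems above are not intrinsically hard. For a trial reward rate $\rho\in[-1,1]$, start from $V_0=0$ and run $k$ unscaled sweeps:
$$V_{t+1}(s)\doteq\max_o\big\{r_{(s,o)}-\rho\,l_{(s,o)}+p_{(s,o)}V_t\big\}.\tag{4}$$
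*Accept* $\rho$ if $V_k\ge V_j$ componentwise for $j=0$ or for $j=k-1$. On acceptance, form a policy as follows. At each state $s$, find the $t\in\{j+1,\dots,k\}$ with the largest $V_t(s)$, and take an option that attained this value.

The *bisection planner* bisects $[-1,1]$ a total of $\lceil\log_2(2/\tau)\rceil$ times, for a tolerance $\tau\in(0,1)$. It keeps the upper half whenever the midpoint is accepted, and the lower half otherwise. It returns the last policy formed, or an arbitrary policy if there is none.

**Theorem 5 (Bisection benefits from long options).** *On a $\kappa$-bounded unichain SMDP, the returned policy $\hat\mu$ has the following guarantees.*

1. *If a stationary policy $\mu$ has differential state values $v$ and uses only pairs of length at least $\ell$, then $r(\hat\mu)\ge r(\mu)-\mathrm{sp}(v)/(k\ell)-\tau$.*
2. *If the SMDP is $\sigma$-resetting, then $r(\hat\mu)\ge r_*-4\kappa\sigma^{k-1}-\tau$.*

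On the problems of Theorem 3, bisection thus reaches any fixed accuracy in $O(\log\kappa)$ sweeps. It is exponentially faster than every length-scaled planner.

On the corridor, add one option that always takes `go` and terminates with probability $1/\ell$ at each step. Bisection then finds an optimal policy in $\lceil6H/\ell\rceil\lceil\log_2(8/\epsilon)\rceil$ sweeps (Appendix A.6). For $H=4D$ and $\ell=H/6$, this is 180 sweeps for every $D\ge2$. Every admissible local rule needs more than $2D/3$.

**Remark:** Deleting the division in (1) would not by itself give a logarithmic bound for estimating the reward rate. Linear TD updates need $\Omega(\sqrt\kappa)$ sweeps, however their gains depend on the lengths (Appendix B).

## 6 Conclusions, Limitations, and Future Work

Length scaling is the only local way to fit SMDPs into General RVI Q, and it can make planning with options as slow as planning with primitive actions. Acceleration leaves a cost polynomial in the option length. Bisection on the reward rate avoids this cost on the same control problems.

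Our results count synchronous sweeps of expected updates from a zero initialization. They are not sample-complexity bounds, and they do not cover prioritized update orders or the effect of options on exploration. The problems in Theorems 3 and 4 are specified as SMDPs, and we do not add primitive actions to their option sets.

For a fixed $\sigma$, we place the control exponent between $\theta(\sigma)$ and $1$ but do not determine it. It would also be useful to have an incremental, sample-based algorithm with the guarantees of Theorem 5.

## A Proofs of the Theoretical Results

The first subsection proves a lemma shared by Theorems 3 and 4. The remaining subsections take the theorems in order.

### A.1 Polynomials on a Sector

We use two published results.

*Tsuji's inequality* (Tsuji 1959, Theorem III.67 and its corollary). Let $\Omega$ be an unbounded plane domain containing $0$. Let $\Theta(t)$ be the angular measure of $\Omega\cap\{|z|=t\}$, set to $\infty$ if the whole circle lies in $\Omega$. In the component of $\Omega\cap\{|z|<R\}$ containing $0$, the harmonic measure at $0$ of the boundary part on $|z|=R$ is at most
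$$C\exp\Big(-\pi\int_0^{R/2}\frac{dt}{t\,\Theta(t)}\Big),$$
where $C$ is an absolute constant.

*Uniform sampling* (Vapnik & Chervonenkis 1971, Dudley 1978). The positivity sets of a $K$-dimensional space of real polynomials have VC dimension at most $K$. Hence, for any probability measure and fixed tolerance, there is a list of $O(K\log(2K))$ points whose empirical measure approximates the measure of all these sets within that tolerance.

**Lemma A.1.** *Let $0<\varphi<\pi/2$ and $0<a<\pi/(2\pi-2\varphi)$. There is a $\delta\in(0,1)$ such that, for all sufficiently large $\kappa$, the set*
$$\Sigma\doteq\{z\in\mathbb C:\ 1/\kappa\le|z|\le\cos\varphi,\ |\arg z|\le\varphi\}$$
*contains points $z_1,\dots,z_M$, with $M=O(\kappa^2)$, having the following property. Every polynomial $f$ of degree at most $\kappa^a$ with $f(0)=1$ satisfies $|f(z_j)|>1/2$ for at least $\delta M$ indices $j$.*

*Proof.* Choose $\zeta\in(0,1)$ so small that
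$$a'\doteq\frac{\pi(1-\zeta)}{2\pi-2\varphi(1-\zeta)}>a.$$
Put $n=\lfloor\kappa^a\rfloor\le\kappa$. Let $\lambda$ be the probability measure on $\Sigma$ that is uniform in $(\log|z|,\arg z)$. We claim that, for large $\kappa$, every such $f$ has $\lambda\{|f|>1/2\}\ge\zeta^2$.

Suppose not. Let $J\subseteq[1/\kappa,\cos\varphi]$ be the set of radii $t$ for which $|f|>1/2$ on at most a fraction $\zeta$ of the arc $\Sigma\cap\{|z|=t\}$. Markov's inequality gives
$$\int_Jdt/t\ge(1-\zeta)\log(\kappa\cos\varphi).$$

Let $\Omega$ be the component of $\{|2f|>1\}$ containing $0$. It is unbounded by the maximum principle. For $t\in J$ we have $\Theta(t)\le2\pi-2\varphi(1-\zeta)$. The function $\log|2f|$ is harmonic in $\Omega$ and vanishes on its boundary. Tsuji's inequality with $R=2$ therefore gives
$$\log2\le C(\kappa\cos\varphi)^{-a'}\max_{|z|=2}\log|2f(z)|.\tag{A.1}$$

For large $\kappa$, the Lebesgue measure of $J$ is at least $\kappa^{-1}\int_Jdt/t>2/\kappa$. So $J$ cannot be covered by $n$ intervals of length $2\kappa^{-2}$, and it contains $n+1$ radii at mutual distances at least $\kappa^{-2}$. On each of these circles choose a point where $|2f|\le1$. Lagrange interpolation at these points gives
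$$\max_{|z|=2}|2f(z)|\le(n+1)(3\kappa^2)^n.$$
The right side of (A.1) is then $O(\kappa^{a-a'}\log\kappa)$, uniformly in $f$. This tends to zero, which proves the claim.

Finally, $|f|^2-1/4$ is a real polynomial of degree at most $2n$ in two variables. Such polynomials form a space of dimension $O(n^2)$. Uniform sampling with tolerance $\zeta^2/2$ gives the lemma with $\delta=\zeta^2/2$. Because $a<1$, we have $M=O(\kappa^2)$. ∎

### A.2 Theorem 1

Suppose the rule is admissible. We begin with two observations.

First, Condition 1 implies that $G$ is monotone (Crandall & Tartar 1980). If $Q\le Q'$ and $c=\|Q'-Q\|_\infty/2$, then $\|Q'-(Q+ce)\|_\infty\le c$. Hence $G(Q')\ge G(Q+ce)-ce=G(Q)$.

Second, any single $m_i$ extends to a unichain model: give all other pairs uniform terminal distributions, so that the state of $i$ is reachable from every state. Thus $Q\mapsto Q(i)+\Psi_i(Q,m_i)$ is monotone and commutes with constant shifts, for every $m_i$.

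*The update depends on the model only through $B$.* Fix $Q$ and $x\in\mathbb R$. Take a reference model with unit lengths, uniform terminal distributions, and rewards chosen so that $B(Q)=xe$. By Condition 2, all its increments have a common value, which we call $\Phi(Q,x)$.

Replace the model of one pair $i$ by any $m_i$ that also gives $B(Q)(i)=x$. The new model is unichain, and $Q$ still solves it. The other increments are unchanged, so the increment at $i$ is also $\Phi(Q,x)$. Therefore $\Psi_i(Q,m_i)=\Phi(Q,B(Q)(i))$ always.

*The function $\Phi$ does not depend on $Q$.* Let $Q'$ be obtained by raising one entry of $Q$. Choose a pair $i$ at a different state. Let $p_i$ be concentrated on the state of $i$, and choose $r_i$ so that $B(Q)(i)=B(Q')(i)=x$. Monotonicity gives $\Phi(Q',x)\ge\Phi(Q,x)$.

So $\Phi(\cdot,x)$ is nondecreasing in each entry. It is also invariant under constant shifts. Any two vectors satisfy $Q\le Q'+ce$ for large $c$, so $\Phi(\cdot,x)$ is constant. Write it as $\Phi(x)$.

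*The properties of $\Phi$.* Take $Q=0$ and a pair $i$ with $l_i=1$, $r_i=x$, and $p_i$ concentrated on another state $s'$. Let $h>0$. Raising the entries at $s'$ by $h$ gives $\Phi(x+h)\ge\Phi(x)$. Raising $Q(i)$ by $h$ gives $h+\Phi(x-h)\ge\Phi(x)$. Thus $\Phi$ is nondecreasing and 1-Lipschitz.

If $\Phi(x)=\Phi(y)$ with $x\ne y$, then a unichain model in which $B(0)$ takes exactly these two values violates Condition 2. So $\Phi$ is strictly increasing.

Conversely, take any such $\Phi$. Since $l_i\ge1$, the expression $y+\Phi((r_i+p_iV-y)/l_i)$ is nondecreasing in both $y$ and $V$. So $G$ is monotone. It commutes with constant shifts and is therefore nonexpansive. Condition 2 holds because $\Phi$ is injective. ∎

### A.3 Theorem 2

Constant shifts affect neither $B$ nor the greedy policy. By Theorem 1, we may therefore assume $Q_{n+1}=Q_n+\Phi_n(B(Q_n))$ with $\Phi_n(0)=0$.

Consider one execution of option $o$ from state $s$, with expected length $l$. Let $x$ be its expected number of right moves and $y$ its expected number of steps taken from $D$. Let $w$ be the probability that it takes at least one step from $D$. Its expected reward is $-x+3\epsilon y$, and its expected terminal state is at most $s+x$. Moreover,
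$$y\le l,\qquad y\le wH/6,\qquad x\ge w(D-s).$$
The middle inequality holds because the option is Markov: from its first step at $D$, it behaves as if it had been started there. Since $\epsilon=D/H$,
$$3\epsilon y=\frac{3ys}{H}+\frac{3y(D-s)}{H}\le\frac{3ls}{H}+\frac x2.$$
Define $U_n(s,o)\doteq3ns/H$. The preceding bounds give
$$B(U_n)(s,o)\le\frac{3s}{H}-\Big(\frac12-\frac{3n}{H}\Big)\frac xl.\tag{A.2}$$

We show by induction that $Q_n\le U_n$ and $Q_n(0,\texttt{stay})=0$ for $n\le H/6$. Both hold at $n=0$. Suppose they hold at some $n<H/6$. Monotonicity, (A.2), and the Lipschitz property give
$$Q_{n+1}(s,o)\le U_n(s,o)+\Phi_n\big(B(U_n)(s,o)\big)\le U_n(s,o)+3s/H=U_{n+1}(s,o).$$
Also $V_{Q_n}(0)=0$, so the entry for $(0,\texttt{stay})$ remains zero.

If $s=0$ and $x>0$, the right side of (A.2) is negative. The first inequality in the last display then gives $Q_{n+1}(0,o)<0$. So no option that can leave state $0$ is greedy there. ∎

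For the remark after Theorem 2, note that with primitive actions and $\alpha_n=1$, algorithm (1) is value iteration up to shifts. Over $D+H$ steps, going once and staying after any return earns an expected
$$-D+3D\big(1-(1-1/H)^H\big)>0.$$
At the first sweep at which the value of state $0$ is positive, `stay` has value zero. So `go` is strictly greedy at that sweep.

### A.4 Theorem 3

**Construction.** Choose $\varphi\in(0,\arcsin\sigma)$ with $a<\pi/(2\pi-2\varphi)$. Take $\delta$ and $z_1,\dots,z_M$ from Lemma A.1, and add the reference point $z_0\doteq1/\kappa$. For $0\le j\le M$, define
$$l_j\doteq\frac{\cos(\arg z_j)}{|z_j|}\in[1,\kappa],\qquad\omega_j\doteq\frac{1-l_jz_j}{\sigma}.$$
Then $|\omega_j|=|\sin(\arg z_j)|/\sigma\le(\sin\varphi)/\sigma<1$.

Fix a multiple $N$ of four with $\cos(\pi/N)\ge(\sin\varphi)/\sigma$. It does not depend on $\kappa$. Each $\omega_j$ lies in the convex hull of the $N$th roots of unity, so it is the mean of a random $N$th root of unity $\xi_j$.

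The SMDP has two options, $+$ and $-$, and two kinds of states. To *reset* means to draw the next state from a distribution $\nu$ given below.

A *ring state* is a pair $(j,u)$ with $0\le j\le M$ and $u^N=1$. The two options are identical there. They have length $l_j$ and reward $l_j\,\mathrm{Re}(uz_j)/|z_j|$. They move to $(j,u\xi_j)$ with probability $\sigma$ and otherwise reset.

A *choice state* is a pair $[j,v]$ with $1\le j\le M$ and $v^4=1$. Put $c_v\doteq\mathrm{Re}\,v+1/4$. Option $\pm$ has length $1$ and reward $0$, and it:

- moves to $(j,\mp v)$ with probability $\sigma/3$;
- moves to $(0,\pm\,\mathrm{sign}\,c_v)$ with probability $\sigma|c_v|z_0/(3|z_j|)$;
- resets otherwise.

Since $|c_v|\le5/4$ and $z_0\le|z_j|$, the first two probabilities sum to at most $3\sigma/4$.

The distribution $\nu$ is supported on the choice states, with $\nu[j,v]\doteq|z_j|/Z$ for a normalizing constant $Z$. The SMDP is $\kappa$-bounded and $\sigma$-resetting, and it has $O(\kappa^2)$ states.

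**Reward rates.** Because $1-\sigma\omega_j=l_jz_j$, the expected reward from $(j,u)$ until the next reset is
$$\sum_{t\ge0}\sigma^t\,\frac{l_j\,\mathrm{Re}(u\omega_j^tz_j)}{|z_j|}=\frac{\mathrm{Re}\,u}{|z_j|}.$$
The expected time until that reset is $l_j/(1-\sigma)\le1/((1-\sigma)|z_j|)$.

From $[j,v]$ under option $\pm$, the expected reward until the next reset is therefore
$$\pm\frac{\sigma(c_v-\mathrm{Re}\,v)}{3|z_j|}=\pm\frac{\sigma}{12|z_j|}.$$
The expected time is the same for both options. It is at most
$$1+\frac{3\sigma}{4(1-\sigma)|z_j|}\le\frac1{(1-\sigma)|z_j|}.$$

Let $w$ be the probability that a policy $\mu$ chooses $-$, averaged uniformly over the $4M$ choice states. The expected reward between resets is $(4M/Z)(\sigma/12)(1-2w)$. The expected time between resets is independent of $\mu$ and at most $(4M/Z)/(1-\sigma)$. By the renewal-reward theorem,
$$r_*-r(\mu)\ge w\,\sigma(1-\sigma)/6.\tag{A.3}$$

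**Reachable vectors.** Let $X_n$ be the set of vectors $Q$ that give both options the same value $Q(j,u)$ at each ring state and satisfy
$$Q(j,u)-Q(j,-u)=\frac{2\,\mathrm{Re}\big(u\,g(z_j)\big)}{|z_j|},\tag{A.4}$$
$$Q([j,v],+)-Q([j,v],-)=\frac{2\sigma}{3|z_j|}\Big(c_vh(z_0)-\mathrm{Re}\big(v\,h(z_j)\big)\Big).\tag{A.5}$$
Here $g$ and $h$ are some real polynomials of degree at most $n$, common to all states, with $g(0)=h(0)=0$. The sets $X_n$ are nested linear spaces containing $e$.

We check that $B(X_n)\subseteq X_{n+1}$. The maximum over options matters only in the reset term $\nu V_Q$, and this term cancels in both differences. At ring states,
$$B(Q)(j,u)-B(Q)(j,-u)=\frac2{|z_j|}\mathrm{Re}\Big(u\Big[z_j-\frac{1-\sigma\omega_j}{l_j}\,g(z_j)\Big]\Big).$$
This is (A.4) with $z(1-g(z))$ in place of $g$. At choice states, (A.4) and the fact that $g(z_0)$ is real show that the expected successor values of the two options differ by
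$$\frac{2\sigma}{3|z_j|}\Big(c_vg(z_0)-\mathrm{Re}\big(v\,g(z_j)\big)\Big).$$
So $B(Q)$ satisfies (A.5) with $g-h$ in place of $h$. By induction, every length-scaled planner has $Q_n\in X_n$.

**Greedy choices.** Let $n\le\kappa^a$, and let $h$ be the polynomial in (A.5) for $Q_n$. Call $j\ge1$ *correct* if $Q_n$ strictly prefers $+$ at all four states $[j,v]$. By (A.5), this means
$$\mathrm{Re}\Big(v\big(h(z_j)-h(z_0)\big)\Big)<h(z_0)/4\qquad\text{whenever }v^4=1.$$
Adding the inequalities for $v=1$ and $v=-1$ gives $h(z_0)>0$. Taken together, the four inequalities bound the real and imaginary parts, so
$$|h(z_j)-h(z_0)|<\tfrac{\sqrt2}{4}\,h(z_0).$$

If any index is correct, then $f\doteq1-h/h(z_0)$ is well defined. It has $f(0)=1$, and $|f(z_j)|<1/2$ at every correct index. By Lemma A.1, at least $\delta M$ indices are not correct. The same conclusion is trivial if no index is correct.

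Each such index has a choice state at which the greedy policy takes $-$ with probability at least $1/2$. Thus $w\ge\delta/8$. Now (A.3) proves Part 1 with $\epsilon=\delta\sigma(1-\sigma)/48$.

**Part 2.** Let $G(Q)=Q+B(Q)$. Each entry of $G(Q)-G(Q')$ is a convex combination of entries of $Q-Q'$ and $V_Q-V_{Q'}$. All of these lie between $\min(Q-Q')$ and $\max(Q-Q')$. The combinations share the term $\frac{1-\sigma}{\kappa}\,\nu(V_Q-V_{Q'})$. So $G$ contracts spans by the factor $1-(1-\sigma)/\kappa$.

Since $\mathrm{sp}(B(0))\le2$, we obtain $\mathrm{sp}(B(Q_n))\le2\exp(-n(1-\sigma)/\kappa)$. Applying (2) with $W=V_{Q_n}$ gives
$$\min B(Q_n)\le r(\mu_n)\le r_*\le\max B(Q_n),$$
which completes the proof. ∎

### A.5 Theorem 4

**Part 1.** Use only the rings $1,\dots,M$ of Appendix A.4, with one option. Change the rewards to $l_j\,\mathrm{Re}(uz_j)$, and reset to the distribution $d(j,u)\propto1/l_j$.

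Then $P=\sigma P'+(1-\sigma)ed^\top$, where $P'$ describes the moves within the rings. The matrix $P'$ preserves $d$, so it is nonexpansive in $\|\cdot\|_d$ by Jensen's inequality. The problem is therefore $\sigma$-correlated. Substitution shows that the reward rate is zero and that $q(j,u)=\mathrm{Re}\,u$, up to a constant.

If $Q(j,u)=\mathrm{Re}(u\,g(z_j))+c$, then $B(Q)(j,u)=\mathrm{Re}\big(uz_j(1-g(z_j))\big)$. So every $Q_n$ has this form, with $g(0)=0$ and $\deg g\le n$. The weights $d(j,u)l_j$ are all equal. Averaging over $u$ and applying Lemma A.1 to $1-g$ gives, for $n\le\kappa^a$,
$$\frac{\mathrm{err}(Q_n)^2}{\mathrm{err}(0)^2}=\frac1M\sum_{j=1}^M|1-g(z_j)|^2\ge\frac\delta4.$$

**Part 2.** We use the following theorem of Beckermann (2005). Let $E\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Gamma$ map its exterior conformally onto the exterior of the unit disk, fixing $\infty$. Let the Faber polynomial $F_n$ be the polynomial part of $\Gamma^n$ at $\infty$. If the numerical range of a matrix $A$ lies in $E$, then $\|F_n(A)\|\le2$.

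*Reduction to a polynomial.* Put $A\doteq L^{-1}(I-P)$ and $\langle x,y\rangle\doteq\sum_id_il_ix_i\bar y_i$. Then $Ae=0$ and $\langle Ax,e\rangle=0$ for all $x$. Normalize $q$ to lie in the orthogonal complement $e^\perp$.

Modulo $e$, we have $B(Q)=-A(Q-q)$. The iterates $Y_{k+1}=Y_k+B(Y_k)$, with $Y_0=0$, thus satisfy $Y_k-q=-(I-A)^kq$ modulo $e$.

Any real polynomial $f$ of degree at most $n$ with $f(0)=1$ can be written as $\sum_{k\le n}c_k(1-z)^k$ with $\sum_kc_k=1$. A planner may take $Q_k=Y_k$ for $k<n$ and then $Q_n=\sum_kc_kY_k$. This satisfies (3), and
$$\mathrm{err}(Q_n)\le\|f(A|_{e^\perp})\|\,\mathrm{err}(0).$$

*The numerical range.* For nonzero complex $x\in e^\perp$, put $y=x-(d^\top x)e$. The correlation bound gives
$$\langle Ax,x\rangle=\sum_id_i\big((I-P)y\big)_i\,\bar y_i=(1-\gamma)\|y\|_d^2\quad\text{for some }|\gamma|\le\sigma.$$
Also, $\langle x,x\rangle=\min_c\sum_id_il_i|x_i-c|^2$ lies between $\|y\|_d^2$ and $\kappa\|y\|_d^2$. So each $z$ in the numerical range of $A|_{e^\perp}$ satisfies
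$$|\arg z|\le\arcsin\sigma,\qquad(1-\sigma)/\kappa\le|z|\le2.\tag{A.6}$$

*The polynomial.* Choose $\psi\in(\arcsin\sigma,\pi/2)$ with $\theta'\doteq\pi/(2\pi-2\psi)\le b$. Set
$$\eta\doteq\sin\tfrac12(\psi-\arcsin\sigma),\qquad x_0\doteq\eta(1-\sigma)/\kappa,\qquad x_1\doteq2/\eta.$$
Let $E$ be the closed lens $\{z:|\arg((z-x_0)/(x_1-z))|\le\psi\}$. It is an intersection of two disks, so it is convex. It contains every $z$ satisfying (A.6), because
$$\frac{z-x_0}{x_1-z}=\frac z{x_1}\cdot\frac{1-x_0/z}{1-z/x_1}$$
has argument at most $\arcsin\sigma+2\arcsin\eta=\psi$ in absolute value.

The function $w(z)=((z-x_0)/(z-x_1))^{\theta'}$ maps the exterior of $E$ onto the right half-plane, with $w(\infty)=1$. So we may take $\Gamma=(w+1)/(w-1)$, and $F_n$ has real coefficients. With $t\doteq(x_0/x_1)^{\theta'}$,
$$|\Gamma(0)|=\frac{1+t}{1-t}\ge\exp(2t).$$

The scalar case of Beckermann's theorem gives $|F_n|\le2$ on $E$. The maximum principle then gives $|F_n-\Gamma^n|\le3$ outside $E$. Hence $|F_n(0)|\ge\exp(2tn)-3$.

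Take $n=\lceil\log(3+2/\epsilon)/(2t)\rceil$ and $f=F_n/F_n(0)$. Then $\|f(A|_{e^\perp})\|\le\epsilon$. Since $1/t=O_{\sigma,b}(\kappa^b)$, the result follows. ∎

### A.6 Theorem 5

Suppose $\rho$ is accepted with index $j$. Put $W\doteq\max_{j\le t<k}V_t$. Taking such an envelope of iterates is a standard device (see Gaubert & Gunawardena 2004). For the pair $i=(s,o)$ selected at $s$,
$$r_i-\rho l_i+p_iW\ge\max_{j<t\le k}V_t(s)\ge W(s),$$
where the last step uses $V_k\ge V_j$. By (2), the policy formed has reward rate at least $\rho$.

Every policy has rate at least $-1$. So $r(\hat\mu)$ is at least the lower end of the final interval. That interval has width at most $\tau$, and its upper end is either $1$ or a rejected value. It remains to bound the rejected values from below.

For Part 1, let $\rho\le r(\mu)$. Following $\mu$ for $k$ options and telescoping its evaluation equation gives
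$$V_k(s)\ge k\ell\big(r(\mu)-\rho\big)-\mathrm{sp}(v)\quad\text{for all }s.$$
So every $\rho\le r(\mu)-\mathrm{sp}(v)/(k\ell)$ is accepted.

For Part 2, the operator in (4) contracts spans by the factor $\sigma$, and $\mathrm{sp}(V_1)\le4\kappa$. Thus $\mathrm{sp}(V_k-V_{k-1})\le\Delta\doteq4\kappa\sigma^{k-1}$. If $\rho$ is rejected, some entry of $V_k-V_{k-1}$ is negative, so $V_k\le V_{k-1}+\Delta e$. Since $l_i\ge1$, every pair $i=(s,o)$ satisfies
$$r_i-(\rho+\Delta)l_i+p_iV_{k-1}\le V_{k-1}(s).$$
By (2), $\rho\ge r_*-\Delta$. ∎

For the corridor example in Section 5, every policy over the three options can reach state $0$ from every state, so the SMDP is unichain. The vector $v(s)=(1+r_*)s$ solves the one-step evaluation equation for always taking `go`. By optional stopping, it also solves the evaluation equation for always taking the added option, whose length is $\ell$ everywhere.

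Since $r_*\le1/2$, we have $\mathrm{sp}(v)\le3D/2$. Part 1 with $k=\lceil6H/\ell\rceil$ and $\tau=\epsilon/4$ gives $r(\hat\mu)\ge r_*-\epsilon/2>0$. A deterministic policy over these options has rate either $0$ or $r_*$, so $\hat\mu$ is optimal.

## B Additional Discussion: Other Scalings

Consider two states and one option. The first state has length $1$ and reward $0$. The second has length $\kappa$ and reward $\kappa$. From either state, the option ends in the second state with probability $x\in[0,1]$. The reward rate is $\kappa x/(1+(\kappa-1)x)$.

Suppose that, starting from zero, each sweep changes $Q$ and $\bar R$ by linear combinations of current and past TD errors $r_i-\bar Rl_i+p_iQ-Q(i)$. The coefficients may depend on the lengths and the sweep number, but not on $x$. Then $\bar R_n$ is a polynomial in $x$ of degree at most $n$.

If $\bar R_n$ is within $1/8$ of the reward rate for all $x$, then $|\bar R_n-1/2|\le5/8$ on $[0,1]$. It also rises by at least $1/4$ between $x=0$ and $x=1/\kappa$. Markov's polynomial inequality states that $\max|f'|\le2n^2\max|f|$ on $[0,1]$ for polynomials of degree at most $n$. Applying it to $\bar R_n-1/2$ gives $\kappa/4\le5n^2/4$, so $n\ge\sqrt{\kappa/5}$.
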